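\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\zo}{\{0,1\}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\dep}{{\rm dep}}
\newcommand{\E}{{\mathbb E}}
\begin{document}
\title{Counting tuples of strings with prescribed dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The dependency pattern of strings $x_1,\ldots,x_k$ lists the numbers $\sum_{i\in I}C(x_i)-C(x_I)$ for all subtuples $x_I$, where $C$ is Kolmogorov complexity. We characterize the patterns that, for some $\varepsilon>0$, occur in every set of $2^{(1-\varepsilon)n}$ strings of length $n$. Informally, a pattern has margins $(a,b,c)$ if it is produced by $n$-bit strings made of a common random $a$-bit block, $b$-bit values of a random linear polynomial, $c$ private random bits, and arbitrarily correlated remainders. Let $\mu=\min\{a,b/(k-1),c\}$. For fixed $k$ and large $n$, we prove the following.
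\begin{itemize}
\item A pattern with margins $(a,b,c)$ occurs, with error $O(\log n)$, in every set of $\poly(n)2^{n-\mu}$ strings. Up to a polynomial factor, it is at least as frequent there as in $\zo^n$.
\item Conversely, if $a+b+c<n$, there is a set of at least $2^{n-a-b-c-1}$ strings in which every pattern of distinct strings has margins $(a,b,c)$, up to $O(\log n)$. For $k\geq4$ and empty remainders, the exponent $n-\mu$ is exact.
\item The largest set in which no two strings have mutual information $\alpha\pm O(\log n)$ has size $\max\{2^\alpha,2^{n-\alpha}\}$, up to a polynomial factor.
\item A mutually $\alpha$-independent tuple has $O(n+\alpha)$ entries. For distinct entries and $n^2\leq\alpha\leq2^n$, the maximum is $\Theta(\alpha/\log\alpha)$. This answers a question of Zimand, whose bound was $\poly(n)2^\alpha$.
\end{itemize}
\end{abstract}

\section{Introduction}

Some Ramsey-type theorems find in every large set a configuration whose measurements have been fixed in advance. By a theorem of Frankl and R\"odl, for a suitable $\varepsilon>0$, any $(2-\varepsilon)^n$ subsets of $[n]$ include two that meet in exactly $\lfloor n/4\rfloor$ points~\cite{FR87}. By another of their theorems, for each non-degenerate simplex there are finite sets in $\mathbb R^n$ in which every subset of density $(1-\varepsilon)^n$ contains a congruent copy of the simplex~\cite{FR90}. In both cases the set may be exponentially sparse and the conclusion is still exact.

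We prove a theorem of this kind for algorithmic information, together with its converse. The starting point is the work of Zimand~\cite{Zim}, who showed that among any $\poly(n)2^\alpha$ strings of length $n$, two have mutual information \emph{at least} $\alpha$. We ask which forms of dependency a large set must contain. Must two of its strings have mutual information \emph{equal} to $\alpha$? More generally, the \emph{dependency pattern} of a tuple $x=(x_1,\ldots,x_k)$ is the function
\[
\dep_x(I)=\sum_{i\in I}C(x_i)-C(x_I),\qquad \emptyset\neq I\subseteq[k],
\]
where $x_I=(x_i)_{i\in I}$. It determines all mutual informations, conditional or not, between disjoint subtuples. Which patterns occur in every set of $2^{(1-\varepsilon)n}$ strings? No assumption is made on how the set is described.

There are three natural obstacles. The strings may all begin with the same random block, and then no two are independent. They may carry points of one random line, and then no two are independent given a third. They may all end in a block of zeros, and then no two can share nearly $n$ bits. Our main result is that \emph{for every $k$ these are the only obstacles}. Suppose that a pattern has room for a common block of $a$ bits, for $b$-bit points on a line, and for $c$ private bits. We call $(a,b,c)$ its margins (Definition~\ref{d:margins}). Then the pattern occurs, with logarithmic error, in every set of size
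\[
\poly(n)\cdot 2^{\,n-\min\{a,\ b/(k-1),\ c\}}
\]
(Theorem~\ref{t:main}). Conversely, a pattern that occurs in all sets of size $2^{n-a-b-c-1}$ is close to one with these margins (Theorem~\ref{t:converse}). For $k\geq4$, none of the three coefficients in the minimum can be improved (Theorem~\ref{t:sharp}).

In particular, every interior point of the cone of entropy vectors, normalized to have unit singleton entropies, gives an unavoidable pattern (Corollary~\ref{c:cone}). The proof needs no description of this cone, and none is known for $k\geq 4$. For pairs we find the threshold $\max\{2^\alpha,2^{n-\alpha}\}$. For example, any $\poly(n)2^{n/2}$ strings include two that share $n/2\pm O(\log n)$ bits. For pairs and triples, the error is $O(1)$ when $n$ and the pattern are given as a condition (Section~\ref{s:small}). A separate short argument settles the problem on mutually independent tuples with which~\cite{Zim} ends (Section~\ref{s:mutual}).

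The earlier results on arbitrary large sets that we know of bound dependency from one side. Besides~\cite{Zim}, Chang, Lyuu, Ti and Shen~\cite{CLTS} estimate the size of sets of random strings any $k$ of which are independent. Romashchenko~\cite{Rom} finds a common core in a set whose log-size is close to its information diameter. Epstein~\cite{Eps} finds two close strings in a large set of small diameter, if the set has little information about the halting problem. Strings with exactly prescribed complexities were constructed by Vyugin~\cite{Vyu} using games, and by Romashchenko and Shen~\cite{RS} using topology, but there the new strings can be chosen freely. The topological method changes a string one bit at a time, which cannot be done inside a set whose elements are far apart.

The main difficulty is to bound complexities from below. The obvious approach is to compute a pseudo-random list of tuples whose projections have the desired sizes, and to intersect it with $S^k$. Membership in the list gives the right upper bounds. But if $S$ has density $2^{-\delta}$, only a $2^{-k\delta}$ fraction of the list lies in $S^k$, and all of this fraction may be compressible further. The resulting error is of order $\delta$, which for us is linear in $n$.

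We let the list grow instead. Whenever some set has too few listed tuples that have not been compressed, we plant a small new copy of the pattern inside it. Let $S_1,S_2,\ldots$ be the sets treated in this way. The parts $S_t^k\setminus\bigcup_{t'>t}S_{t'}^k$ are disjoint. So after a large constant times $2^{k\delta}$ rounds, most planted tuples lie in a set that was treated later, and most of those must have been compressed in the meantime. There are not enough short programs for this. Hence the process ends early, and then all sets are served at once. This is a game argument in the style of Muchnik (see~\cite{SUV}). Selecting objects online against all sets of a family, using a random choice and a union bound, appears in the work of Vereshchagin and Vit\'anyi~\cite{VV}, where it gives upper bounds on complexity. The lower bounds here come from the replanting.

\section{Preliminaries}

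We write $C$ for plain complexity; see~\cite{SUV} for the standard facts used below. Logarithms are in base 2. The integer $k\geq2$ is fixed and $n$ is sufficiently large. Constants depend only on $k$ and on the universal machines. Unless stated otherwise, $\approx$, $\preceq$ and $\succeq$ hide an error $O(\log n)$. For strings of length $O(n)$, symmetry of information gives $C(y,z)\approx C(y)+C(z\mid y)$. A standard consequence is
\begin{equation}\label{e:common}
C(z\mid p)\preceq C(z\mid y)+C(z\mid y')+\bigl[C(y,p)+C(y',p)-C(y,y',p)-C(p)\bigr].
\end{equation}

A \emph{pattern} is an integer-valued function $d$ on the non-empty subsets of $[k]$ that vanishes on singletons. A tuple $x$ \emph{realizes $d$ within $e$} if its entries are distinct and $|\dep_x(I)-d(I)|\leq e$ for all $I$. We write $\dep_x(I\mid w)$ when all complexities are conditioned on $w$.

\begin{definition}\label{d:margins}
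Let $a,b,c\in\mathbb N$ with $a+b+c\leq n$. A pattern $d$ has \emph{margins $(a,b,c)$} if there are strings $u_1,\ldots,u_k$ of length at most $n-a-b-c$ such that
\[
d(I)=\dep_u(I)+(|I|-1)a+(|I|-2)b\qquad\mbox{whenever }|I|\geq2.
\]
\end{definition}

The term $(|I|-1)a$ is the pattern of a common random $a$-bit block. The term $(|I|-2)b$ is the pattern of the values of a random linear polynomial over $\mathbb F_{2^b}$ at $k$ fixed points. The strings $u_i$ are arbitrary.

We represent patterns by finite sets. For a set $Q$ of $k$-tuples, $Q_I$ is its projection on the coordinates in $I$. The set $Q_\emptyset$ has one element, and we abbreviate $\{i\}$ to $i$.

\begin{definition}
Let $g$ be an integer-valued function on the subsets of $[k]$ with $g(\emptyset)=0$, and let $\lambda\in\mathbb N$. A finite set $Q$ of $k$-tuples of strings is \emph{$(g,\lambda)$-regular} if $|Q|\geq2^{g([k])-\lambda}$ and, for all $J\subsetneq I$, each element of $Q_J$ has at most $2^{g(I)-g(J)+\lambda}$ extensions in $Q_I$.
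\end{definition}

For such a set, for $v\in Q_I$, and for $q$ uniform in $Q$,
\begin{equation}\label{e:regular}
|Q_I|\leq2^{g(I)+\lambda},\qquad \Pr[q_I=v]\leq2^{2\lambda-g(I)}.
\end{equation}
The coordinatewise product of a $(g,\lambda)$-regular set and a $(g',\lambda')$-regular set is $(g+g',\lambda+\lambda')$-regular. An $\mathbb F_2$-linear space of tuples is $(g,0)$-regular with $g(I)=\dim Q_I$. We use three such spaces, whose values on non-empty $I$ are as follows.
\begin{itemize}
\item The \emph{common block} $\{(y,\ldots,y):y\in\zo^a\}$ has $g(I)=a$.
\item The \emph{line block} $\{(y+\xi_iy')_{i\in[k]}:y,y'\in\mathbb F_{2^b}\}$, where $2^b\geq k$ and the $\xi_i$ are distinct, has $g(I)=b\min\{2,|I|\}$.
\item The \emph{private block} $\prod_i\zo^{c_i}$ has $g(I)=\sum_{i\in I}c_i$.
\end{itemize}

The next lemma is the known typization method of~\cite{HRSV,RSV}. The appendix proves it in this form.

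\begin{lemma}\label{l:type}
Let $u_1,\ldots,u_k,z$ have length at most $2n$, and let $g(I)=C(u_I\mid z)$ for $I\neq\emptyset$.
\begin{itemize}
\item[(a)] There is a $(g,O(\log n))$-regular set.
\item[(b)] There are strings $v_i$ with $|v_i|\preceq g(i)$ and $C(v_I)\approx g(I)$ for all $I$.
\end{itemize}
\end{lemma}

We also use McDiarmid's inequality~\cite{McD}. If $Z$ is a function of independent random variables and changing the $j$-th variable changes $Z$ by at most $\sigma_j$, then $\Pr[Z\geq\E Z+\eta]\leq\exp(-2\eta^2/\sum_j\sigma_j^2)$ for $\eta>0$.

\section{Tuples with a given pattern}

A tuple of $n$-bit strings that realizes $d$ within $O(\log n)$ has complexity $\preceq kn-d([k])$. So such tuples form at most a $\poly(n)2^{-d([k])}$ fraction of all tuples. In this section we show that every large set attains this frequency, up to a polynomial factor.

\begin{theorem}\label{t:main}
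There is a constant $\gamma$ with the following property. Let $d$ have margins $(a,b,c)$ and let $\mu=\min\{a,b/(k-1),c\}$. If $S\subseteq\zo^n$ and $|S|\geq n^\gamma2^{n-\mu}$, then at least
\[
n^{-\gamma}\,2^{-d([k])}\,|S|^k
\]
tuples in $S^k$ realize $d$ within $\gamma\log n$.
\end{theorem}

We first treat a set of $2^s$ strings that all have complexity $m$. Given a pattern $d$ and natural numbers $s\leq m$, $\lambda$ and $\kappa$, put
\[
N=2^s,\quad \delta=m-s,\quad \tau=k(\delta+1)+3,\quad T=2^\tau,\quad R=2^{\tau-\delta+\kappa},
\]
\[
\beta=\kappa+3k+3,\quad L=\lceil\log n\rceil+7\lambda+\beta,\quad h(I)=|I|m-d(I).
\]
Here $h(I)$ is the complexity we want $x_I$ to have, $T$ will bound the number of rounds, and $\kappa$ will be a constant. We make two assumptions.
\begin{itemize}
\item[(H1)] There is a $(g,\lambda)$-regular set $Q$, where $g(i)=s+L$ for $i\in[k]$ and $g(I)=h(I)-\tau$ for $|I|\geq2$.
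\item[(H2)] $d(I)-d(J)\geq(|I|-|J|)\delta+4\lambda+\beta$ whenever $\emptyset\neq J\subsetneq I$.
\end{itemize}
The first provides the copy to be planted. The second ensures that planted tuples rarely coincide.

Call a sequence $S_1,\ldots,S_T$ of $N$-element subsets of $\zo^n$ \emph{admissible} if its union has at most $2^{m+1}$ elements and no string lies in more than $R$ of its terms. A \emph{table} is a family of maps $\varphi_{t,i}:Q_i\to[N]$, for $t\in[T]$ and $i\in[k]$. For $v\in Q_I$, let $f_t(v)\in S_t^I$ be the tuple whose $i$-th entry is the $\varphi_{t,i}(v_i)$-th element of $S_t$ in lexicographic order. Thus $f_t$ depends only on the table and on $S_t$, and $f_t(q)_I=f_t(q_I)$. A pair $(t,q)\in[T]\times Q$ is \emph{revisited} if $f_t(q)\in S_{t'}^k$ for some $t'>t$.

\begin{lemma}\label{l:table}
Assume (H1) and (H2). There is a table such that the following holds for every admissible sequence and all sets $D_I\subseteq(\zo^n)^I$, $|I|\geq2$. If every revisited pair $(t,q)$ satisfies $f_t(q)_I\in D_I$ for some $I$, then
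\[
\sum_{|I|\geq2}2^{2\lambda-h(I)}|D_I|>\frac12.
\]
\end{lemma}

\begin{proof}
Fix an admissible sequence. Let $X$ be the fraction of pairs $(t,q)$ that are not revisited. For $|I|\geq2$, let
\[
W_I=T|Q_I|-\bigl|\{f_t(v):t\in[T],\ v\in Q_I\}\bigr|,
\]
and put $Z=X+\sum_{|I|\geq2}2^{2\lambda-h(I)}W_I$.

At most $|D_I|+W_I$ pairs $(t,v)\in[T]\times Q_I$ have $f_t(v)\in D_I$. By~(\ref{e:regular}), each is the projection of at most a $2^{2\lambda-g(I)}/T=2^{2\lambda-h(I)}$ fraction of $[T]\times Q$. So the hypothesis on the sets $D_I$ implies
\[
1\leq Z+\sum_{|I|\geq2}2^{2\lambda-h(I)}|D_I|.
\]
It suffices to find a table for which $Z<1/2$ on all admissible sequences. We choose the entries of the table independently and uniformly.

\smallskip
\emph{The mean of $X$.} Each $f_t(q)$ is uniform in $S_t^k$. The sets $S_t^k\setminus\bigcup_{t'>t}S_{t'}^k$ are disjoint, so
\[
\E X=\frac1{TN^k}\sum_t\Bigl|S_t^k\setminus\bigcup_{t'>t}S_{t'}^k\Bigr|\leq\frac{2^{k(m+1)}}{TN^k}=\frac18.
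\]

\emph{The mean of $W_I$.} The number $W_I$ is at most the number of pairs $(t,v)$ that share their image with another pair. Fix $(t,v)$ and condition on the entries $\varphi_{t,i}(v_i)$, $i\in I$, which determine $y=f_t(v)$. We bound the expected number of other pairs $(t',v')$ with image $y$.

First consider pairs that use none of these table entries. They can have image $y$ only if $y\in S_{t'}^I$, which holds for at most $R$ values of $t'$. By (H2), their contribution is at most
\[
R\,2^{g(I)+\lambda}N^{-|I|}=2^{(|I|-1)\delta-d(I)+\kappa+\lambda}\leq2^{\kappa-3\lambda-\beta}.
\]
Every remaining pair has $t'=t$, and $v'$ agrees with $v$ exactly on a set $J$ with $\emptyset\neq J\subsetneq I$. For a given $J$ the contribution is at most $2^{g(I)-g(J)+\lambda}N^{-(|I|-|J|)}$. Its logarithm is at most
\[
(|I|-|J|)\delta-d(I)+d(J)+\lambda\leq-3\lambda-\beta.
\]
Here we used $g(J)\geq h(J)-\tau$, which is an equality for $|J|\geq2$ and follows from $\tau\geq\delta$ for $|J|=1$.

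Thus $(t,v)$ shares its image with probability at most $2^{k+\kappa-3\lambda-\beta}$. Since $T|Q_I|\leq2^{h(I)+\lambda}$, we obtain
\[
\E Z\leq\frac18+2^{2k+\kappa-\beta}\leq\frac14.
\]

\emph{Concentration.} Change one entry of $\varphi_{t,i}$. By~(\ref{e:regular}), $X$ changes by at most $2^{2\lambda-g(i)}/T$. The number $W_I$ changes by at most $2^{g(I)-g(i)+\lambda}$ if $i\in I$, and not at all otherwise. So $Z$ changes by at most $2^{k+3\lambda-s-L}/T$. The table has at most $kT2^{s+L+\lambda}$ entries. The sum of the squares of these bounds is therefore at most
\[
\frac{k\,2^{2k+7\lambda-s-L}}T\leq\frac1{8nNT}.
\]
McDiarmid's inequality gives $\Pr[Z\geq1/2]\leq\exp(-nNT)$. There are at most $2^{nNT}$ admissible sequences, so some table works for all of them.\qed
\end{proof}

\begin{proposition}\label{p:core}
There is a constant $\kappa$ for which the following holds. Let $w$ encode $(n,s,\lambda,d)$, and let $S$ be a set of $N=2^s$ strings of length $n$, each with $C(x\mid w)=m$. Assume (H1) and (H2). Then at least $2^{-2\lambda-k-6}\,2^{-d([k])}N^k$ tuples $x\in S^k$ have distinct entries and satisfy
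\[
\dep_x(I\mid w)=d(I)+O(\lambda+1)\qquad\mbox{for all }I.
\]
\end{proposition}

\begin{proof}
Note that $s\leq m$ by counting. We describe a process that receives $w$, $m$ and $\kappa$, but not $S$. It first finds, by exhaustive search, a set $Q$ as in (H1) and a table as in Lemma~\ref{l:table}. It then enumerates the sets
\[
V=\{x\in\zo^n:C(x\mid w)\leq m\},
\]
\[
D_I=\{y\in(\zo^n)^I:C(y\mid w)<h(I)-2\lambda-k-3\}\qquad(|I|\geq2),
\]
while choosing sets $S_1,S_2,\ldots$ When it chooses $S_t$, it \emph{plants} all the tuples $f_t(q)$, $q\in Q$.

At a given moment, a $k$-tuple is \emph{spoiled} if one of its projections has appeared in the corresponding $D_I$. A string is \emph{saturated} if it lies in $R$ of the sets chosen so far. Let
\[
M=2^{h([k])-\tau-2\lambda-3}=2^{-2\lambda-k-6}\,2^{-d([k])}N^k.
\]
An $N$-element set $A$ is \emph{poor} if its elements have appeared in $V$, none of them is saturated, and $A^k$ contains fewer than $M$ planted tuples that are not spoiled. At each stage the process performs one step of the enumerations. Then, if there is a poor set, it chooses the first one as the next $S_t$. It stops if it has chosen $T$ sets.

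\smallskip
\emph{Fewer than $T$ sets are chosen.} Otherwise $S_1,\ldots,S_T$ is admissible. For each $t$, take the planted unspoiled tuples that were in $S_t^k$ just before $S_t$ was chosen, and let $F$ be the union of these collections. Then $|F|<TM$. If $(t,q)$ is revisited, then $f_t(q)$ is eventually spoiled or belongs to $F$. So Lemma~\ref{l:table} applies with $D_{[k]}\cup F$ in place of $D_{[k]}$. But
\[
\sum_{|I|\geq2}2^{2\lambda-h(I)}|D_I|+2^{2\lambda-h([k])}|F|\leq\frac18+\frac18,
\]
which contradicts the lemma.

\smallskip
\emph{No element of $S$ becomes saturated.} At most $TN/R=2^{m-\kappa}$ strings ever do. Given $w$, such a string is described by $\kappa$ and by its rank in the order of saturation, written with exactly $m-\kappa$ bits. The number $m$ is recovered from the length of the rank. So the string has complexity at most $m-\kappa+2\log\kappa+O(1)$ given $w$, where the last term does not depend on $\kappa$. We fix $\kappa$ so large that this is less than $m$, and also that $C(y,y\mid w)<C(y\mid w)+\kappa$ for all $y$ and $w$.

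\smallskip
After some stage, the enumerations are complete and no more sets are chosen. Then $S$ is not poor. Hence $S^k$ contains at least $M$ planted tuples $x$ that are never spoiled. For each of them and for $|I|\geq2$,
\[
h(I)-2\lambda-k-3\leq C(x_I\mid w)\leq h(I)+\lambda+O(1).
\]
For the upper bound, describe $x_I=f_t(q_I)$ by the rank of $(t,q_I)$ in $[T]\times Q_I$, written with exactly $h(I)+\lambda$ bits. This length and $w$ determine $m$, so the process can be run.

Finally, regularity implies $g(\{i,j\})\geq g(i)-\lambda$ for $i\neq j$. So $h(\{i,j\})\geq m+6\lambda+\beta$, and $C(x_i,x_j\mid w)\geq m+\kappa$. By the choice of $\kappa$, $x_i\neq x_j$.\qed
\end{proof}

From now on $\kappa$, and with it $\beta$, is this constant.

\medskip
\noindent\emph{Proof of Theorem~\ref{t:main}.}
Let $u$ be as in Definition~\ref{d:margins}. Lemma~\ref{l:type}(a) gives a set $Q^u$ that is regular for the function $I\mapsto C(u_I)$, with some $\lambda=O(\log n)$. Put $s=\lfloor\log(|S|/2n)\rfloor$ and let $w$ encode $(n,s,\lambda,d)$. The function $C(\cdot\mid w)$ takes at most $2n$ values on $S$, so some $2^s$ elements have the same value $m$, with $s\leq m\leq n+O(1)$. The assumption on $|S|$ gives
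\begin{equation}\label{e:slack}
\max\{\delta,\ n-m\}\leq\mu-(\gamma-1)\log n+O(1).
\end{equation}

To verify (H1), take the product of $Q^u$ with a common block, a line block and a private block, with respective parameters
\[
a'=a+\tau-2\delta+2L,\qquad b'=b-\tau+\delta-L,\qquad c_i=m-a-b-C(u_i).
\]
Clearly $a'\geq0$. For large $\gamma$, inequality~(\ref{e:slack}) gives
\[
b'=b-(k-1)\delta-k-3-L\geq\log k,\qquad c_i\geq c-(n-m)-O(1)\geq0.
\]
So the blocks exist. The product is $(g,\lambda)$-regular, with
\[
g(i)=C(u_i)+c_i+a'+b'=s+L
\]
and, for $|I|\geq2$,
\[
g(I)=C(u_I)+\sum_{i\in I}c_i+a'+2b'=|I|m-d(I)-\tau.
\]

For (H2), subadditivity gives $\dep_u(I)\succeq\dep_u(J)$ when $J\subseteq I$. Hence $d(I)-d(J)\succeq(|I|-|J|)a$, and (H2) follows from~(\ref{e:slack}) for large $\gamma$.

Now apply Proposition~\ref{p:core}. We have $N\geq|S|/4n$ and $\lambda=O(\log n)$. Since $w$ has $O(\log n)$ bits, removing it from the condition changes complexities by $O(\log n)$. None of these constants depends on $\gamma$, so the theorem follows.\qed

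\section{Sets that avoid a pattern}

We first show that the three margins are necessary. The line needs some care, because a line over $\mathbb F_{2^b}$ has too few points. We replace lines by a family of functions on a larger domain in which any two points almost determine the function.

\begin{theorem}\label{t:converse}
Let $a,b,c\in\mathbb N$ with $a+b+c<n$. There is a set $S\subseteq\zo^n$ with $|S|\geq2^{n-a-b-c-1}$ such that every $k$-tuple of distinct elements of $S$ realizes, within $O(\log n)$, some pattern with margins $(a,b,c)$.
\end{theorem}

\begin{proof}
Let $\ell=n-a-b-c$. We need functions $F_\theta:\zo^\ell\to\zo^b$, indexed by $\theta\in\zo^{2b}$, such that for all $v\neq v'$ and all $y,y'$, fewer than $2n$ indices satisfy both $F_\theta(v)=y$ and $F_\theta(v')=y'$. For random functions, a given quadruple violates this with probability at most $1/(2n)!$, and there are at most $4^n$ quadruples. So such a family exists, and we take the first one. Summing over $y'$ shows that a single equation $F_\theta(v)=y$ has at most $2n2^b$ solutions $\theta$.

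Choose $p\in\zo^a$ and $\theta$ so that $z=p\theta$ has $C(z)\geq a+2b$. Let
\[
S=\{\,p\,v\,F_\theta(v)\,0^c:\ v\in\zo^\ell,\ C(v\mid z)\geq\ell-1\}.
\]
Then $|S|\geq2^{\ell-1}$. Take distinct $x_1,\ldots,x_k\in S$, corresponding to $v_1,\ldots,v_k$. Any two of the $x_i$ determine $z$ with $O(\log n)$ extra bits, so
\[
C(x_I)\approx C(z,v_I)\approx a+2b+C(v_I\mid z)\qquad(|I|\geq2).
\]
Also $C(z\mid x_i)\preceq b$, so $C(x_i)\succeq C(z,v_i)-b\approx a+b+\ell$. The reverse inequality is clear, and therefore $C(x_i)\approx a+b+C(v_i\mid z)$. It follows that
\[
\dep_x(I)\approx\dep_v(I\mid z)+(|I|-1)a+(|I|-2)b\qquad(|I|\geq2).
\]
By Lemma~\ref{l:type}(b), there are strings $u_i$ of length $\preceq\ell$ with $\dep_u(I)\approx\dep_v(I\mid z)$. Truncating them to at most $\ell$ bits changes complexities by $O(\log n)$.\qed
\end{proof}

The two theorems give a classification. Let $\Gamma_k$ be the closure of the set of entropy vectors $(H(X_I))_I$ of $k$-tuples of random variables with finite ranges. A vector $g$ lies in $\Gamma_k$ if and only if there are tuples $u^{(n)}$ with $C(u^{(n)}_I)=ng(I)+o(n)$ for all $I$ (\cite{HRSV}; see also~\cite[Chapter~10]{SUV}). Passing to shortest descriptions, one may take $|u^{(n)}_i|=ng(i)+o(n)$.

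Let $p\in\Gamma_k$ have $p(i)=1$ for all $i$. Call $p$ \emph{unavoidable} if there are $\varepsilon>0$ and $e(n)=o(n)$ such that, for all large $n$, every set of at least $2^{(1-\varepsilon)n}$ strings of length $n$ contains distinct $x_1,\ldots,x_k$ with
\[
|\dep_x(I)-n(|I|-p(I))|\leq e(n)\qquad\mbox{for all }I.
\]
Write $U_j(I)=\min\{j,|I|\}$.

\begin{corollary}\label{c:cone}
The vector $p$ is unavoidable if and only if $p-\eta(U_1+U_2+U_k)\in\Gamma_k$ for some $\eta>0$. In particular, $p$ is unavoidable if it is interior to $\Gamma_k$.
\end{corollary}

\begin{proof}
For $g=p-\eta(U_1+U_2+U_k)$ we have $g(i)=1-3\eta$ and, when $|I|\geq2$,
\begin{equation}\label{e:cone}
|I|-p(I)=\bigl[|I|(1-3\eta)-g(I)\bigr]+(|I|-1)\eta+(|I|-2)\eta.
\end{equation}
Suppose $g\in\Gamma_k$. Take the tuples $u^{(n)}$ for $g$ and truncate their entries to at most $n-3\lfloor\eta n\rfloor$ bits. By~(\ref{e:cone}), they give patterns with all margins $\lfloor\eta n\rfloor$ that differ by $o(n)$ from $n(|I|-p(I))$. Theorem~\ref{t:main} applies with $\varepsilon=\eta/k$.

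Conversely, suppose $p$ is unavoidable with some $\varepsilon<1$. Put $\eta=\varepsilon/4$ and apply Theorem~\ref{t:converse} with all margins $\lfloor\eta n\rfloor$. We get strings $u_i$ of length at most $(1-3\eta)n+O(1)$ whose pattern is $n$ times the bracket in~(\ref{e:cone}), up to $o(n)$. Append independent random bits to raise each complexity to $(1-3\eta)n+o(n)$. The pattern changes by $O(\log n)$, so the new tuples have complexities $ng(I)+o(n)$. Hence $g\in\Gamma_k$.\qed
\end{proof}

Theorem~\ref{t:converse} does not explain the factor $k-1$ in Theorem~\ref{t:main}. For $k\geq4$ this factor is necessary. The set that shows this is built from a prefix of Chaitin's number $\Omega$. We use the known fact that objects whose shortest programs halt late contain such a prefix (see~\cite{VS}).

\begin{theorem}\label{t:sharp}
Let $k\geq4$, let $a+b+c=n$, and let $d(I)=(|I|-1)a+(|I|-2)b$ for $|I|\geq2$. Put $\mu=\min\{a,b/(k-1),c\}$. For every $e\geq0$ there is a set of at least $2^{n-\mu-O(e+\log n)}$ strings of length $n$ in which no tuple realizes $d$ within $e$.
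\end{theorem}

Up to $O(1)$, this $d$ has margins $(a,b,c)$, with empty strings $u_i$. So when $e$ is a large constant times $\log n$, the largest set avoiding $d$ has size $2^{n-\mu}$, up to a polynomial factor.

\begin{proof}
In this proof $\approx$, $\preceq$ and $\succeq$ hide $O(e+\log n)$. Let $r=\lceil\gamma(e+\log n)\rceil$, where $\gamma$ is large compared with the hidden constants, which do not depend on it. If $\mu+r+1\geq n$, a one-element set suffices, so assume otherwise.

If $\mu=a$, use Theorem~\ref{t:converse} with margins $(a+r,0,0)$. Every tuple of distinct elements has $\dep_x(\{1,2\})\succeq a+r$, whereas $d(\{1,2\})=a$. If $\mu=c$, use margins $(0,0,c+r)$. Then $\dep_x([k])-\dep_x([k-1])\preceq n-c-r$, whereas $d([k])-d([k-1])=n-c$.

Now let $\mu=b/(k-1)$. Put $\delta=\lceil\mu\rceil+r$ and $\Delta=k\delta-r$, so that
\begin{equation}\label{e:gap}
\Delta-\delta\geq b+(k-2)r.
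\end{equation}
For $|I|\geq2$ put $h(I)=|I|n-d(I)=a+2b+|I|c$.

\smallskip
\emph{Old and new objects.} Let $K$ be prefix complexity, and let $K_t$ be its upper approximation using the programs found to halt within $t$ steps of a fixed enumeration. Let $z$ consist of the first $\Delta$ bits of $\Omega$. Then $C(z)\approx\Delta$. From $z$ we compute a time $t$ such that the halting programs $p$ found later satisfy $\sum2^{-|p|}\leq2^{-\Delta}$.

Call an object $y$ of length $O(n)$ \emph{old} if $K_t(y)=K(y)$, and \emph{new} otherwise. At most $2^{K(y)-\Delta}$ halting programs of length $K(y)$ are found after time $t$. So a new object has $C(y\mid z)\preceq C(y)-\Delta$, and symmetry of information gives $C(z\mid y)\approx0$.

\smallskip
\emph{The set.} For every $k$-tuple $y$ of $n$-bit strings and every pair $P\subseteq[k]$, subadditivity conditioned on $y_P$ gives
\[
K(y)+(k-3)K(y_P)\leq\sum_{j\notin P}K(y_{P\cup\{j\}})+\gamma_1\log n
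\]
with a constant $\gamma_1$. Since $K\leq K_t$, we can compute from $t$ a time $t'$ such that, for all $y$ and $P$,
\begin{equation}\label{e:closure}
K_{t'}(y)+(k-3)K_{t'}(y_P)\leq\sum_{j\notin P}K_t(y_{P\cup\{j\}})+\gamma_1\log n.
\end{equation}
Let $W$ be the set of $k$-tuples $y$ of $n$-bit strings with $K_{t'}(y)\leq h([k])+r/2$. At least $2^{n-1}$ strings $x\in\zo^n$ have $K_t(x)\geq n-1$. By averaging, some set $A$ of $2^{n-\delta}$ such strings has at most $2^{-k(\delta-1)}|W|$ tuples with distinct entries in $W\cap A^k$. Take the first such $A$. Both $W$ and $A$ are computable from $z$ and $O(\log n)$ bits. Hence every $y\in W\cap A^k$ with distinct entries has
\begin{equation}\label{e:low}
C(y)\preceq\Delta+h([k])+r/2-k\delta=h([k])-r/2.
\end{equation}

Let $S=\{x\in A:C(x\mid z)\geq n-\delta-1\}$, so $|S|\geq2^{n-\delta-1}$. A new $n$-bit string has $C(x\mid z)\preceq n-\Delta$. So by~(\ref{e:gap}) every $x\in S$ is old, and therefore $C(x)\approx n$. Symmetry of information gives
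\begin{equation}\label{e:single}
C(z\mid x)\succeq\Delta-\delta\geq b+(k-2)r\qquad(x\in S).
\end{equation}

\emph{The set avoids $d$.} Suppose $x\in S^k$ realizes $d$ within $e$. Then $C(x_I)\approx h(I)$ for $|I|\geq2$. If, for some pair $P$, all the triples $x_{P\cup\{j\}}$ were old, then~(\ref{e:closure}) would give
\[
K_{t'}(x)\preceq(k-2)(a+2b+3c)-(k-3)(a+2b+2c)=h([k]).
\]
Then $x\in W$, contrary to~(\ref{e:low}).

Say that $I$ \emph{knows} $z$ if $C(z\mid x_I)\approx0$. We have shown that every pair lies in a triple that knows $z$. Moreover, if $I$ and $J$ know $z$, then so does every pair $P\supseteq I\cap J$. This follows from~(\ref{e:common}), since
\[
h(I\cup P)+h(J\cup P)-h(I\cup J\cup P)-h(P)=0.
\]

As $k\geq4$, two different triples know $z$. They meet in at most two points, so some pair $P$ knows $z$. Take a pair disjoint from $P$, and a triple $J$ that contains it and knows $z$. Then $P\cap J\subseteq\{i\}$ for some $i$, so every pair containing $i$ knows $z$. Apply~(\ref{e:common}) to two such pairs, with condition $x_i$:
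\[
C(z\mid x_i)\preceq2(a+2b+2c)-(a+2b+3c)-n=b.
\]
This contradicts~(\ref{e:single}).\qed
\end{proof}

\section{Pairs and triples}\label{s:small}

For two or three strings, the set $Q$ in (H1) can be a linear space. Then $\lambda=0$, and Proposition~\ref{p:core} has constant error.

\begin{theorem}\label{t:pairs}
There is a constant $\gamma$ such that, for every integer $\alpha$ with $0\leq\alpha\leq n$, the following hold.
\begin{itemize}
\item[(a)] Every set of at least $\gamma(n^22^\alpha+n2^{n-\alpha})$ strings of length $n$ contains distinct $x,y$ with
\[
C(x\mid n,\alpha)+C(y\mid n,\alpha)-C(x,y\mid n,\alpha)=\alpha+O(1).
\]
In particular, $C(y)-C(y\mid x)\approx\alpha$.
\item[(b)] For every $e\geq0$, some set of at least $2^{\max\{\alpha,n-\alpha\}-e-O(\log n)}$ strings of length $n$ contains no distinct $x,y$ with $|C(y)-C(y\mid x)-\alpha|\leq e$.
\end{itemize}
\end{theorem}

\begin{proof}
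(a) Let $\lambda=0$, $d(\{1,2\})=\alpha$, and $s=\max\{\alpha+\lceil\log n\rceil,n-\alpha\}+\gamma'$, with a large integer constant $\gamma'$. Then $w$ and $(n,\alpha)$ are computable from each other. For large $\gamma$ the set has at least $2n2^s$ elements, so $2^s$ of them have the same complexity $m\leq n+O(1)$ given $w$.

We have $\delta\leq\alpha-\gamma'+O(1)$, which gives (H2). For (H1), take a common block of $\alpha+5+2L$ bits and a private block with $c_1=c_2=s-\alpha-5-L\geq0$. Then $g(i)=s+L$ and $g(\{1,2\})=2s-\alpha-5=2m-\alpha-\tau$. Apply Proposition~\ref{p:core}.

(b) Use Theorem~\ref{t:converse} with margins $(\alpha+r,0,0)$ or $(0,0,n-\alpha+r)$, for a suitable integer $r=e+O(\log n)$. All mutual informations exceed $\alpha+e$ in the first case and are below $\alpha-e$ in the second. If the margin is at least $n$, a one-element set suffices.\qed
\end{proof}

For three strings the margins can be read off the pattern. With $(i,j,l)$ ranging over the permutations of $(1,2,3)$, and writing $ij$ for $\{i,j\}$, put
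\[
a=\min d(ij),\qquad b=\min\bigl(d(123)-d(il)-d(jl)\bigr),
\]
\[
c=\min\bigl(n-d(123)+d(jl)\bigr).
\]
For incompressible strings with pattern $d$, these are, up to $O(\log n)$, the least mutual information, the least conditional mutual information, and the least complexity of one string given the other two.

\begin{theorem}\label{t:triples}
There is a constant $\gamma$ such that the following hold for $k=3$ and every pattern $d$ with $a,b,c\geq0$.
\begin{itemize}
\item[(a)] Every set of at least $\gamma n^22^{n-\min\{a,b/2,c\}}$ strings of length $n$ contains distinct $x_1,x_2,x_3$ with $\dep_x(I\mid n,d)=d(I)+O(1)$ for all $I$.
\item[(b)] For every $e\geq0$, some set of at least $2^{n-\min\{a,b,c\}-O(e+\log n)}$ strings of length $n$ contains no triple that realizes $d$ within $e$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\mu=\min\{a,b/2,c\}$, $\lambda=0$ and $s=\lceil n-\mu\rceil+\lceil\log n\rceil+\gamma'$. Choose $m$ as in the previous proof. Then $\delta\leq\mu-\log n-\gamma'+O(1)$ and $n-m\leq\mu$. Condition (H2) holds because $d(ij)\geq a$ and $d(123)-d(jl)\geq a+b$.

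For the function $g$ required in (H1), and for large $\gamma'$,
\[
\begin{array}{lll}
A_{ij}&:=g(i)+g(j)-g(ij)&=d(ij)+\delta+2L+6\geq0,\\[2pt]
B_{ij}&:=g(il)+g(jl)-g(l)-g(123)&\geq b-2\delta-L-6\geq0,\\[2pt]
c_i&:=g(123)-g(jl)&\geq c-(n-m)\geq0.
\end{array}
\]
These numbers determine $g$, and $\nu=A_{ij}-B_{ij}$ is the same for all pairs. We realize $g$ by the standard construction (see~\cite{HRSV}). Give coordinate $i$ its own $c_i$ private bits, and give each pair $\min\{A_{ij},B_{ij}\}$ shared bits. If $\nu\geq0$, add a common block of $\nu$ bits. Otherwise add $\{(y,y',y\oplus y'):y,y'\in\zo^{-\nu}\}$. The resulting linear space has the same numbers $A_{ij},B_{ij},c_i$, so it is $(g,0)$-regular. Apply Proposition~\ref{p:core}.

(b) Increase the least of $a,b,c$ by a suitable $r=O(e+\log n)$, replace the other two by $0$, and use these margins in Theorem~\ref{t:converse}. For every triple of distinct elements, the corresponding minimum exceeds that of $d$ by at least $r-O(\log n)>3e$. So the triple does not realize $d$ within $e$. As before, a one-element set suffices if the margin is at least $n$.\qed
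\end{proof}

\section{Mutually independent strings}\label{s:mutual}

Zimand~\cite{Zim} calls $(x_1,\ldots,x_t)$ \emph{mutually $\alpha$-independent} if the concatenation of its entries, in any order, has complexity at least $\sum_iC(x_i)-\alpha$. For $n$-bit strings and $\alpha>7\log n+6$ he proves $t\leq\poly(n)2^\alpha$, and asks how tight this is. The true bound is exponentially smaller in $\alpha$, because a description is free to choose the order.

\begin{theorem}
Let $\alpha\in\mathbb N$. Every mutually $\alpha$-independent tuple of $n$-bit strings has length $O(n+\alpha)$. If $n^2\leq\alpha\leq2^n$, the maximum length of such a tuple with distinct entries is $\Theta(\alpha/\log\alpha)$.
\end{theorem}

\begin{proof}
Let $p_i$ be a shortest description of $x_i$, and let $\ell=\sum_i|p_i|$. Each $p_i$ belongs to the set $P$ of strings with length between $2$ and $2n$, and $\sum_{p\in P}2^{-|p|}\leq2n$. The multiset $\{p_1,\ldots,p_t\}$ determines the concatenation of the $x_i$ in some order.

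Each $t$-element multiset of total length $\ell$ contributes $2^{t-\ell}$ to the expansion of
\[
\prod_{p\in P}\bigl(1-2^{1-|p|}\bigr)^{-1}\leq2^{8n},
\]
where we used $(1-y)^{-1}\leq4^y$ for $0\leq y\leq1/2$. So there are at most $2^{\ell-t+8n}$ such multisets. Describing ours by its rank gives
\[
\ell-\alpha\leq\ell-t+8n+O(\log nt),
\]
and hence $t=O(n+\alpha)$.

If the entries are distinct, the multiset is a set. There are at most $2^\ell(2n)^t/t!\leq2^\ell(6n/t)^t$ such sets, so
\[
t\log(t/6n)\leq\alpha+O(\log nt).
\]
Let $\alpha\geq n^2$. Either $t<\alpha^{3/4}$ or $\log(t/6n)\geq\frac14\log\alpha-3$. In both cases $t=O(\alpha/\log\alpha)$.

For the lower bound, let $t=\lfloor\alpha/(2\log\alpha)\rfloor\leq2^n$. There are at least $2^{nt-t\log t}$ subsets of $\zo^n$ of size $t$, and different subsets have no concatenation in common. So for one of them, every concatenation has complexity at least $nt-t\log t-1$. Since $\sum_iC(x_i)\leq nt+O(t)$ and $t\log t+O(t)\leq\alpha$, its elements form a mutually $\alpha$-independent tuple.\qed
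\end{proof}

\section{Final remarks}

Theorems~\ref{t:main} and~\ref{t:converse} determine, within a factor $k+1$ and logarithmic errors, the largest $\delta$ for which a given pattern occurs in all sets of density $2^{-\delta}$. The exponent is exact for all pairs, for triples with $b\geq2\min\{a,c\}$, and for the patterns of Theorem~\ref{t:sharp}. We have not found it in general. The first open case is that of three strings with a small conditional mutual information $b$, where it lies between $b/2$ and $b$.

The process in Proposition~\ref{p:core} searches through all sets of a given size and waits for all short programs to halt. It says nothing about polynomial-time complexity, for which the same classification problem can be posed.

\appendix
\section{Proof of Lemma~\ref{l:type}}

(a) Let $Q$ consist of all $k$-tuples $v$ such that
\[
C(v_I\mid v_J,z)\leq C(u_I\mid u_J,z)\qquad\mbox{for all }J\subsetneq I\subseteq[k].
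\]
This finite set contains $u$ and can be enumerated from $z$ and $O(\log n)$ bits. Hence $\log|Q|\succeq C(u\mid z)=g([k])$. An element of $Q_J$ has fewer than $2^{C(u_I\mid u_J,z)+1}$ extensions in $Q_I$, and $C(u_I\mid u_J,z)\approx g(I)-g(J)$ by symmetry of information. So $Q$ is $(g,\lambda)$-regular for some $\lambda=O(\log n)$.

(b) By renaming the elements of each $Q_i$, we get a $(g,\lambda)$-regular subset of $\prod_i\zo^{g(i)+\lambda}$. The first such subset can be found from $O(\log n)$ bits. Choose in it an element $v$ of maximal complexity, so that $C(v)\succeq g([k])$. Regularity gives $C(v_I)\preceq g(I)$ and $C(v\mid v_I)\preceq g([k])-g(I)$. Since $C(v)\preceq C(v_I)+C(v\mid v_I)$, we also have $C(v_I)\succeq g(I)$.\qed

\end{document}
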